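# Exact Satisfiability Bounds for Rabin and Muller Objectives in Bounded-Parameter MDPs with Fixed Unknown Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the probability of acceptance that a controller can guarantee in a finite bounded-parameter Markov decision process (BMDP) whose transition probabilities are unknown but fixed. Acceptance is a Rabin or Muller condition on the states of the model. Weininger, Meggendorfer and Křetínský identified this lower bound with the value of a stochastic game, which they solve in doubly exponential time. We show that the bound can be 1 when the game has value 0, and we determine it exactly. It is the infimum of the optimal values of the consistent MDPs, and a deterministic finite-memory policy guarantees it. This minimax theorem holds for arbitrary uncertainty sets that are independent across actions, and also for turn-based stochastic games. For BMDP with Rabin acceptance and $m$ transitions, it gives an exact algorithm running in time $4^m\cdot\mathrm{poly}$. The threshold problem is coNP-complete already for two Rabin pairs, and the exponential time hypothesis rules out time $2^{o(m)}\cdot\mathrm{poly}$. We also characterize the Muller conditions for which the game always gives the right value.

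## I. Introduction

A *bounded-parameter Markov decision process* (BMDP) [10] is an MDP whose transition probabilities are only known to lie in given intervals. Under the *uncertain* interpretation, the system is one fixed MDP within these bounds, and the controller is not told which. Under the *adversarial* interpretation, an opponent selects new probabilities at every step. The first reading suits intervals obtained from measurements, and the second suits intervals obtained by abstraction.

Dutreix and Coogan [7] bounded the probability of ω-regular properties in interval Markov chains. Weininger, Meggendorfer and Křetínský [20] treated the controlled case, with a Rabin condition on the states of the BMDP. They define the lower bound as
$$\sup_{\pi}\ \inf_{M\text{ consistent}}\ \Pr\nolimits^{\pi}_M[\mathrm{Acc}],$$
where $\pi$ ranges over history-dependent policies. Their main theorem equates it with the value of an exponentially large stochastic game. From this they derive a doubly exponential algorithm and the equivalence of the two interpretations.

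That game captures the adversarial interpretation. However, its value can differ from the displayed quantity, as a four-state example will show. In this paper we replace the theorem by one that is valid in a wider setting, and we settle the complexity of the problem. As in [20], acceptance is a condition on the states of the model.

- **Minimax (Theorem 1).** The supremum and the infimum above commute, and a deterministic finite-memory policy is optimal. This holds for all Muller conditions and for turn-based games. Each action may have an arbitrary non-empty set of distributions, provided the choices for different actions are independent.
- **Algorithm (Theorem 2).** For a BMDP with Rabin acceptance and $m$ transitions, the bound, an optimal policy and a worst-case MDP are computable in time $4^m\cdot\mathrm{poly}$.
- **Dichotomy (Theorem 3).** For a fixed Muller condition, either the two interpretations agree on all BMDP, or the threshold problem is coNP-complete and exponential memory can be necessary. Two Rabin pairs suffice for the second case.
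- **Games (Theorem 4).** For bounded-parameter stochastic games with Rabin acceptance, the threshold problem is $\Pi_2^p$-complete.

The main idea is to separate numerical information from information about supports. One set of *safe* actions preserves the worst-case value in every consistent MDP. Using only these actions, the controller just has to learn which transitions exist, and each newly observed transition revises its plan once.

*Further related work.* The recent algorithms of Asadi et al. [1] and Bahmani et al. [2] concern the adversarial interpretation with parity objectives. In particular, [1] gives positional optimal policies for both sides and an NP ∩ coNP bound for polytopic uncertainty. For average reward with independent uncertainty per action, the two interpretations agree [11]. Play against an unknown stationary opponent is studied for reward objectives in [12].

The closest analogue of our minimax theorem is due to Wang and Si [18], [19], who attain the inf–sup average reward by learning, under communication assumptions. We make no such assumption. Recording revealing transitions is an idea from MDPs with finitely many environments [15], where exponential memory is also known to be necessary [17]. Restricting play to value-preserving actions and then solving a qualitative problem is a technique from stochastic games [5], [9]. The positive half of our dichotomy rests on a theorem of Horn [13].

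*Organization of the paper.* Section II fixes notation, and Section III states the problem and gives the counterexample. Section IV contains the results, which Section V illustrates. Section VI concludes. The appendix shows that independence across actions is needed.

## II. Preliminaries

For a distribution $p$ on a finite set $S$ and $f:S\to\mathbb R$, we write $p\cdot f=\sum_s p(s)f(s)$. The support of $p$ is $\operatorname{supp}p$. Functions are compared pointwise.

### A. Markov Decision Processes

**Definition 1.** An *MDP* $M$ has finite sets $S$ of states and $A$ of actions. Each action is available in exactly one state, and each state has an available action. Action $a$ has a successor distribution $M(a)$. Acceptance is given by a colouring $\chi:S\to2^C$ and a *Muller condition* $\mathcal F\subseteq2^C$, with $C$ finite.

A set $T\subseteq S$ is *accepting* if $\bigcup_{s\in T}\chi(s)\in\mathcal F$. The event $\mathrm{Acc}$ consists of the paths whose set of infinitely visited states is accepting. A *Rabin condition* is the special case given by a list of pairs $(F_i,I_i)$ of sets of states. There $T$ is accepting if, for some $i$, it avoids $F_i$ and meets $I_i$.

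Policies may be randomized and history-dependent. A policy *with memory $Q$* chooses its action from the current state and an element of the finite set $Q$. It updates that element from its old value, the action and the next state. Both steps may be randomized. A *positional* policy is deterministic and has $|Q|=1$. The *value* of a state is the supremum over policies of the probability of $\mathrm{Acc}$.

An *end component* (EC) is a non-empty set of states, with a non-empty set of actions at each, that is closed and strongly connected under these actions. A function $w$ is *superharmonic at $s$* if $M(a)\cdot w\le w(s)$ for all $a$ available at $s$. We use the following standard facts [3, Ch. 10], [5].

- **(M1)** Under any policy, the states and actions used infinitely often almost surely form an EC. Conversely, inside any EC some policy stays there and almost surely visits all its states infinitely often.
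- **(M2)** The value is the maximal probability of reaching an accepting EC. Equivalently, it is the least superharmonic $w:S\to[0,1]$ that equals 1 on all accepting ECs.
- **(M3)** A superharmonic function is constant on each EC, since its minimum there propagates to successors.
- **(M4)** For rational probabilities, the values for a Rabin condition and for its complement are computable in polynomial time. So is an optimal positional policy for a Rabin condition.

### B. Stochastic Games

**Definition 2.** A *stochastic game* $G$ is an MDP whose states are partitioned into $S_1$ and $S_2$. Player $i$ chooses the action in $S_i$. Its value is $v_G(s)=\sup_\pi\inf_\tau\Pr^{\pi,\tau}_{G,s}[\mathrm{Acc}]$, where $\pi$ and $\tau$ are policies of players 1 and 2.

The latest appearance record [16] is a deterministic parity automaton whose finite state set $L$ depends only on $\mathcal F$. From every starting state, it accepts exactly the colour sequences satisfying $\mathcal F$. Thus $G\times L$ is a parity game with value $v_G(s)$ at $(s,\ell)$. We regard functions on $S$ also as functions on $S\times L$.

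A *record policy* is a positional policy in this product. Fixing a record policy $\tau$ of player 2 leaves an MDP $G[\tau]$ on $S\times L$, whose value is at least $v_G$.

- **(G1)** In a finite stochastic parity game, both players have positional policies that are optimal from all states [6]. Hence there is a record policy $\tau_G$ such that $G[\tau_G]$ has value $v_G$.
- **(G2)** For a Rabin condition, player 1 has a positional policy in $G$ that is optimal from all states [5].

### C. Bounded-Parameter Models

**Definition 3.** An *uncertain game* $\mathfrak G$ is defined like a stochastic game, except that each action $a$ has a non-empty set $U_a$ of distributions. An *instance* $M\in\mathfrak G$ is a game obtained by choosing any $M(a)\in U_a$ for each $a$.

We call $\mathfrak G$ a *bounded-parameter stochastic game* (BSG) if each $U_a$ consists of the distributions $p$ with $l_a\le p\le h_a$, for rational bounds $l_a,h_a:S\to[0,1]$. A *BMDP* is a BSG with $S_2=\emptyset$.

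For a BSG, $m$ is the number of pairs $(a,t)$ with $h_a(t)>0$. For any uncertain game, $z$ is the number of pairs $(a,t)$ such that $t$ lies in the support of some, but not all, members of $U_a$. Thus $z\le m$ in a BSG. We write "poly" for a polynomial in the binary input length.

## III. Problem Statement

Given an uncertain game, we want to determine
$$P_{\rm unc}(s)=\sup_\pi\ \inf_{M\in\mathfrak G}\ \inf_\tau\ \Pr\nolimits^{\pi,\tau}_{M,s}[\mathrm{Acc}].$$
For BMDP this is the lower bound defined in [20]. The *threshold problem* asks whether $P_{\rm unc}(s)\ge\lambda$ for a given state $s$ and rational $\lambda$.

We compare it with two other quantities. The first is the worst-case value for a controller that is told the instance:
$$u(s)=\inf_{M\in\mathfrak G}v_M(s).$$
The second is defined for a BSG. Let $\mathrm{SG}(\mathfrak G)$ be the game of [20], in which action $a$ at $s$ leads to a new uncoloured state $(s,a)$. There player 2 picks a vertex of the polytope $U_a$ as the successor distribution. Let $P_{\rm adv}$ be the value of this game. Then
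$$P_{\rm adv}\le P_{\rm unc}\le u.\tag{1}$$
The right inequality is immediate, for every uncertain game. For the left one, an optimal record policy of player 1 in $\mathrm{SG}(\mathfrak G)$ does not read the chosen vertices, so it is a policy in $\mathfrak G$. Player 2 can imitate any instance by randomizing over vertices, so this policy guarantees $P_{\rm adv}$ in every instance.

**Example 1.** Take a BMDP with states $x,y,r,b$. The only action at $x$ leads to $r$ or $y$, both with interval $[0,1]$. At $y$, the controller moves to $x$ or to $b$. States $r$ and $b$ return to $x$. The Rabin pairs are $(\{b\},\{r\})$ and $(\{r\},\{b\})$, so exactly one of $r,b$ must recur.

Consider the policy that moves from $y$ to $b$ until $r$ has been seen, and from $y$ to $x$ afterwards. If the instance gives $r$ probability 0, then $b$ recurs and $r$ does not. Otherwise, almost surely $r$ recurs and $b$ does not. Hence $P_{\rm unc}(x)=1$.

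In the game, let player 2 send $x$ to $r$ exactly when the preceding state was $b$. Then $r$ recurs if and only if $b$ does. Hence $P_{\rm adv}(x)=0$.

Thus the equality of [20, Thm. 1(ii)] fails for the game constructed there, and so does [20, Cor. 1]. The argument in [20] needs player 2 to play without memory, but that player has a Streett objective. The results of [20] on the cooperative upper bound are not affected.

## IV. Solution Approach

We first prove that the right inequality in (1) is always an equality. We then compute $u$, and finally determine when the left inequality is an equality too. In Sections IV-A to IV-C, $\mathfrak G$ is an arbitrary uncertain game.

### A. Combining instances

Changing an MDP on some states could create new accepting ECs that cross the boundary of the changed region. The first lemma gives a condition that excludes this.

**Lemma 1.** Let $\mathcal M$ and $\mathcal M'$ be MDPs with the same states and acceptance. Let $v$ be the value of $\mathcal M$, let $0\le w\le v$, and put $X=\{s:w(s)<v(s)\}$. Suppose that

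1. $\mathcal M'$ has the same actions and distributions as $\mathcal M$ outside $X$;
2. $w$ is superharmonic for $\mathcal M'$ at all states of $X$;
3. no accepting EC of $\mathcal M'$ lies inside $X$.

Then the value of $\mathcal M'$ is at most $w$.

*Proof.* If $p$ is the distribution of an action at $s\notin X$, then
$$p\cdot w\le p\cdot v\le v(s)=w(s).\tag{2}$$
So $w$ is superharmonic for $\mathcal M'$ everywhere.

Let $E$ be an accepting EC of $\mathcal M'$. By assumption it contains a state outside $X$. By (M3), equality holds throughout (2) for every action of $E$ at such a state. The equality $p\cdot w=p\cdot v$ forces $\operatorname{supp}p$ to avoid $X$. By strong connectivity, all of $E$ avoids $X$. Thus $E$ is an accepting EC of $\mathcal M$, and $w=v=1$ on it. Now apply (M2). ∎

**Lemma 2.** For all instances $M_1,M_2$ there is an instance $M$ with $v_M\le\min(v_{M_1},v_{M_2})$. Consequently, for every $\varepsilon>0$ there is an instance $M_\varepsilon$ with $v_{M_\varepsilon}\le u+\varepsilon$ at all states.

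*Proof.* Write $v_i=v_{M_i}$, $w=\min(v_1,v_2)$ and $X=\{s:v_2(s)<v_1(s)\}$. Let $(M,\tau)$ agree with $(M_2,\tau_{M_2})$ at states of $X$ and with $(M_1,\tau_{M_1})$ elsewhere. Then $M$ is an instance, because distributions are chosen independently for each action.

An action $a$ of $M[\tau]$ at $(s,\ell)\in X\times L$ satisfies
$$M(a)\cdot w\le M_2(a)\cdot v_2\le v_2(s)=w(s).$$
An accepting EC inside $X\times L$ would be one of $M_2[\tau_{M_2}]$. It would have $v_2=1$, contradicting $v_2<v_1$. Lemma 1, applied to $M_1[\tau_{M_1}]$ and $M[\tau]$, gives $v_M\le w$.

For the second claim, choose for each state an instance whose value there is within $\varepsilon$ of $u$, and combine these finitely many instances. ∎

The next lemma expresses that $u$ cannot be lowered by a local change.

**Lemma 3.** Let $u$ equal a constant $c>0$ on a non-empty set $X\subseteq S$. Let $M$ be an instance and $\tau$ a record policy of player 2. Suppose that every action $a$ of $M[\tau]$ at a state of $X\times L$ satisfies
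$$\operatorname{supp}M(a)\subseteq X\quad\text{or}\quad M(a)\cdot u<c.$$
Then $M[\tau]$ has an accepting EC inside $X\times L$.

*Proof.* Suppose it has none. Choose $\varepsilon\in(0,c]$ such that $M(a)\cdot u\le c-2\varepsilon$ for the finitely many actions of the second kind. Take $M_\varepsilon$ from Lemma 2 and let $v$ be its value, so that $u\le v\le u+\varepsilon$.

Put $w=c-\varepsilon$ on $X$ and $w=v$ elsewhere. Then $0\le w\le v$, and $w<v$ exactly on $X$. Let $(M',\tau')$ agree with $(M,\tau)$ at states of $X$ and with $(M_\varepsilon,\tau_{M_\varepsilon})$ elsewhere.

An action of the first kind has $M(a)\cdot w=c-\varepsilon$. An action of the second kind has
$$M(a)\cdot w\le M(a)\cdot u+\varepsilon\le c-\varepsilon.$$
So Lemma 1 applies to $M_\varepsilon[\tau_{M_\varepsilon}]$ and $M'[\tau']$. It gives $v_{M'}\le w<u$ on $X$, contradicting the definition of $u$. ∎

### B. Safe actions

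We next turn the quantitative problem into a qualitative one. Let $G$ be a stochastic game and $f$ a function from its states to $[0,1]$. An *$f$-trap* is a non-empty set $X$ of states such that

- $f$ is constant and positive on $X$, and
- from each state of $X$, player 2 can ensure with probability 1 that the path stays in $X$ and is rejected.

Let $\Psi_f$ be the event that the path is accepted or visits $\{f=0\}$ infinitely often. It is a parity condition on $G\times L$: give the states with $f=0$ a new dominant accepting priority. If $\mathrm{Acc}$ is a Rabin condition, so is $\Psi_f$: add the pair $(\emptyset,\{f=0\})$.

**Lemma 4.** Suppose that $G(a)\cdot f\ge f(s)$ for every state $s$ of either player and every action $a$ at $s$.

1. A policy of player 1 that ensures $\Psi_f$ almost surely from $s$ ensures $\mathrm{Acc}$ with probability at least $f(s)$.
2. If $G$ has no $f$-trap, then $\Psi_f$ has value 1 at every state.

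*Proof.* (1) Under any pair of policies, $f(s_n)$ is a bounded submartingale. It converges almost surely to a limit $f_\infty\le1$ with $\mathbb E f_\infty\ge f(s)$. On $\Psi_f\setminus\mathrm{Acc}$ the limit is 0. Hence $f(s)\le\mathbb Ef_\infty\le\Pr[\mathrm{Acc}]$.

(2) Take optimal record policies $\pi,\tau$ for $\Psi_f$. The values are the probabilities of $\Psi_f$ in the finite Markov chain that they induce. Suppose some value is below 1. Then the chain has a bottom component violating $\Psi_f$, so the set $X_0$ of states with $\Psi_f$-value 0 is non-empty.

From $X_0$, the policy $\tau$ makes $\Psi_f$ a null event. It also keeps the path in $X_0$, since the value is superharmonic in $G[\tau]$. Let $c$ be the maximum of $f$ on $X_0$, and let $X=\{s\in X_0:f(s)=c\}$. By the hypothesis on $f$, a path from $X$ that follows $\tau$ stays in $X$. If $c=0$, every such path satisfies $\Psi_f$, which is impossible. So $c>0$, and $X$ is an $f$-trap. ∎

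Call an action $a$ at $s$ *safe* if $p\cdot u\ge u(s)$ for **all** $p\in U_a$. Safety does not depend on the instance. Let $M^{\rm safe}$ be the instance $M$ with its unsafe actions removed.

**Lemma 5.** Every state of player 1 has a safe action, and every action of player 2 is safe. For every instance $M$, the game $M^{\rm safe}$ has no $u$-trap.

*Proof.* For each unsafe action $a$, available at $s$, fix $p_a\in U_a$ with $p_a\cdot u<u(s)$. Changing an instance on unsafe actions does not change $M^{\rm safe}$. So we only consider instances with $M(a)=p_a$ for all unsafe $a$.

Suppose the first claim fails at $s$. Then $u(s)>0$, and for a suitable $\tau$ all actions of $M[\tau]$ on $\{s\}\times L$ are unsafe. Each leaves $\{s\}$ with positive probability, so $\{s\}\times L$ contains no EC. This contradicts Lemma 3.

Now let $X$ be a $u$-trap of $M^{\rm safe}$. All safe actions of player 1 in $X$ stay in $X$. Together with the actions of player 2 that stay in $X$, they form a game on $X$ with value 0. Let $\tau$ be an optimal record policy of player 2 in that game, extended arbitrarily outside $X$.

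No accepting EC of $M[\tau]$ inside $X\times L$ uses only safe actions. No EC inside $X\times L$ uses an unsafe action either, because $u$ is constant on $X$ and so $p_a$ leaves $X$ with positive probability. This again contradicts Lemma 3. ∎

### C. The minimax theorem

By Lemmas 4 and 5, every instance can be handled using safe actions and an almost-sure objective. Such an objective depends only on supports. The controller can therefore act as if the transitions seen so far were the only ones.

**Theorem 1.** In every uncertain game with a Muller condition, and for every state $s$,
$$\sup_\pi\ \inf_{M\in\mathfrak G}\ \inf_\tau\ \Pr\nolimits^{\pi,\tau}_{M,s}[\mathrm{Acc}]\;=\;\inf_{M\in\mathfrak G}\ \sup_\pi\ \inf_\tau\ \Pr\nolimits^{\pi,\tau}_{M,s}[\mathrm{Acc}].$$
That is, $P_{\rm unc}=u$. One deterministic policy with at most $2^z|L|$ memory states attains the supremum on the left for all $s$. For Rabin conditions, $2^z$ memory states suffice.

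*Proof.* Write $\Psi=\Psi_u$. The policy stores the record $\ell\in L$ and a table $K$ that assigns a set of states to each action. Initially $K(a)=\bigcap_{p\in U_a}\operatorname{supp}p$. Whenever an action $a$ of either player leads to $t$, the state $t$ is added to $K(a)$. At most $2^z$ tables can occur.

For each table $K$, fix an instance $M_K$ as follows. If some member of $U_a$ has support exactly $K(a)$, let $M_K(a)$ be such a member. Otherwise choose $M_K(a)\in U_a$ arbitrarily. By Lemma 5, Lemma 4(2) and (G1), player 1 has a record policy $\pi_K$ in $M_K^{\rm safe}$ that ensures $\Psi$ almost surely from all of $S\times L$. Define $\pi^*$ to play $\pi_K(s,\ell)$ when the current table is $K$.

Let $M$ be the true instance. Fixing $\pi^*$ in $M$ leaves a finite MDP for player 2, whose states are the reachable triples $(s,\ell,K)$. In each of them, $K(a)\subseteq\operatorname{supp}M(a)$ for all $a$.

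Let $E$ be an EC of this MDP. Tables only grow, so $K$ is constant on $E$. If $E$ uses an action $a$, then every outcome of $a$ stays in $E$ and hence leaves $K$ unchanged. This gives $\operatorname{supp}M(a)\subseteq K(a)$. By the choice of $M_K$,
$$\operatorname{supp}M(a)=K(a)=\operatorname{supp}M_K(a).$$
Erasing $K$ therefore turns $E$ into an EC of the MDP obtained by fixing $\pi_K$ in $M_K^{\rm safe}\times L$. By (M1), player 2 can there make exactly its states recur. Since $\pi_K$ ensures $\Psi$ from every state, $E$ is accepting for $\Psi$.

As $E$ was arbitrary, (M1) shows that $\pi^*$ ensures $\Psi$ almost surely in $M$. It uses only safe actions, so Lemma 4(1) gives acceptance probability at least $u(s)$. Together with (1), this proves the equality and the optimality of $\pi^*$.

For a Rabin condition, $\Psi$ is again Rabin. By (G2), each $\pi_K$ can be taken positional, and the record need not be stored. ∎

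**Remark 1.** The sets $U_a$ need not be closed or convex, and positive probabilities need not be bounded away from 0. The policy never estimates a probability.

### D. Computing the bound

Now let $\mathfrak G$ be a BSG. We show that finitely many instances suffice to compute $u$.

Suppose that $T$ is the support of some $p\in U_a$. The *representative* of $T$ is the vector that vanishes outside $T$ and equals $l_a+\theta(h_a-l_a)$ on $T$, where
$$\theta=\frac{1-\sum_{t\in T}l_a(t)}{\sum_{t\in T}(h_a(t)-l_a(t))}.$$
We take $\theta=0$ if the denominator vanishes. The existence of $p$ shows that $\theta\in[0,1]$ and that $l_a$ vanishes outside $T$, so the representative belongs to $U_a$. Its support is $T$: if $\theta>0$, it is at least $\theta h_a>0$ on $T$, and if $\theta=0$, it equals $p$. Hence we can test whether a set is a possible support by evaluating the formula and checking the result.

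A *candidate* is an instance in which each $M(a)$ is a representative or a vertex of $U_a$. Let $d$ be the number of states $t$ with $h_a(t)>0$. A vertex has at most one coordinate strictly between its bounds. So there are at most $2^d+d2^{d-1}\le4^d$ choices for $a$. Thus there are at most $4^m$ candidates. They have polynomial bit size and can be enumerated in time $4^m\cdot\mathrm{poly}$.

**Lemma 6.** For every instance $M$ there is a candidate $M'$ with $v_{M'}\le v_M$.

*Proof.* Put $v=v_M$. For an action $a$ at $s$, with $p=M(a)$, distinguish three cases.

1. If $v$ equals $v(s)$ throughout $\operatorname{supp}p$, let $M'(a)$ be the representative of $\operatorname{supp}p$.
2. Otherwise, suppose $p\cdot v\le v(s)$. Write $p$ as a convex combination of vertices with positive weights. Either one of them satisfies $p'\cdot v<v(s)$, or all satisfy $p'\cdot v=v(s)$. In both cases, some vertex $p'$ has $p'\cdot v\le v(s)$ and gives positive probability to a state $t$ with $v(t)\ne v(s)$. Let $M'(a)=p'$.
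3. If $p\cdot v>v(s)$, then $a$ is not available anywhere in $M[\tau_M]$. Choose any vertex.

The function $v$ is superharmonic in $M'[\tau_M]$. By (M3), an EC of this MDP uses only actions from case 1. Their supports are unchanged, so it is also an EC of $M[\tau_M]$. If it is accepting, then $v=1$ on it. By (M2), $v_{M'}\le v$. ∎

Our procedure has three steps.

1. Compute $v_M$ for every candidate $M$, and keep a candidate $M^*$ minimizing $\sum_sv_M(s)$.
2. Determine the safe actions by minimizing $p\cdot v_{M^*}$ over each $U_a$.
3. Build the policy of Theorem 1, using candidates as the instances $M_K$.

**Theorem 2.** In every BSG with a Muller condition, $v_{M^*}=P_{\rm unc}$ at all states. For Rabin conditions, the procedure computes $P_{\rm unc}$, the worst-case instance $M^*$ and an optimal policy, with the following bounds.

1. For BMDP it takes time $4^m\cdot\mathrm{poly}$, and the threshold problem is in coNP.
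2. For BSG it takes time $8^m\cdot\mathrm{poly}$, and the threshold problem is in $\Pi_2^p$.

Item 1 also holds for every fixed Muller condition.

*Proof.* Let $M$ be any instance. Lemmas 2 and 6 give a candidate with value at most $\min(v_M,v_{M^*})$. By the choice of $M^*$, this forces $v_{M^*}\le v_M$. So $v_{M^*}=u=P_{\rm unc}$ by Theorem 1.

For BMDP, each of the at most $4^m$ candidates and $2^z$ tables takes polynomial time by (M4). A candidate with $v_M(s)<\lambda$ certifies a negative answer to the threshold problem. For a fixed Muller condition, work in the product with $L$, which is larger by a constant factor and has a parity condition.

For BSG, enumerate also the at most $2^m$ positional policies of player 1, which suffice by (G2). Each leaves an MDP for player 2 that (M4) solves in polynomial time. The threshold holds if and only if, for every candidate, some positional policy achieves $\lambda$. This is a $\Pi_2^p$ condition. ∎

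### E. When the game suffices

The following pattern generalizes Example 1.

**Definition 4.** A *conflict* of $\mathcal F$ is a triple $(N,R,B)$ of sets of colours with
$$N\subseteq R,\qquad R,B\in\mathcal F,\qquad N\notin\mathcal F,\qquad R\cup B\notin\mathcal F.$$

The condition $\{\{\text{red}\},\{\text{blue}\}\}$ is expressed by two Rabin pairs and has a conflict with $N=\emptyset$. Conditions closed under union have no conflict. These include parity conditions, Streett conditions and a single Rabin pair.

Given a conflict, we encode a colouring problem. Let $H=(V,E)$ be a digraph in which every vertex has an out-neighbour. The BMDP $\mathfrak M(H)$ has an uncoloured initial state $\iota$, from which the controller moves to any $x\in V$. For each $x\in V$ it has uncoloured states $x,x^0$ and states $x^R,x^B,x^N$ coloured $R,B,N$. The moves are as follows.

- The only action at $x$ leads to $x^R$ or $x^0$, both with interval $[0,1]$.
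- At $x^0$ the controller moves to $x^B$ or $x^N$, and $x^N$ returns to $x$.
- At $x^R$ and $x^B$ the controller moves to any out-neighbour of $x$. We call this a *red step* and a *blue step*, respectively.

A path with finitely many red and blue steps has recurring colour set $N$. A path with infinitely many of both has recurring colour set $R\cup B$. Both are rejected.

**Lemma 7.** In $\mathfrak M(H)$ we have $P_{\rm adv}(\iota)=0$. Moreover, $P_{\rm unc}(\iota)=0$ if $V$ has a 2-colouring without a monochromatic directed cycle, and $P_{\rm unc}(\iota)=1$ otherwise.

*Proof.* In the game, player 2 chooses $x^0$ if the latest red or blue step was red, and $x^R$ otherwise. Red and blue steps then alternate, so every path is rejected.

Given a colouring without monochromatic cycles, take the instance that sends red vertices surely to $x^R$ and blue vertices surely to $x^0$. Every infinite walk in $H$ visits both classes infinitely often. So every path of this instance is rejected.

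Suppose there is no such colouring, and let $M$ be any instance. Call $x$ red if $M$ gives $x^R$ positive probability, and blue otherwise. There is a monochromatic cycle. The controller follows a blue cycle through the states $x^B$, obtaining colour set $B$. It follows a red cycle by retrying through $x^N$ until $x^R$ occurs, almost surely obtaining $R\cup N=R$. Thus $v_M(\iota)=1$ for all $M$, and Theorem 1 gives $P_{\rm unc}(\iota)=1$. ∎

For conditions without a conflict, we use the case of memory 1 in Horn's theorem [13, Def. 4.1 and Thm. 4.2], applied to player 2. Horn allows at most one colour per state, but a state with several colours can be replaced by a chain.

- **(H)** Suppose that every $Y\notin\mathcal F$ has the following property: either $Y$ has at most one maximal subset belonging to $\mathcal F$, or all subsets of these maximal sets belong to $\mathcal F$. If, in a finite stochastic game, player 2 can ensure rejection almost surely from every state, then a memoryless randomized policy does so.

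**Theorem 3.** Fix a Muller condition $\mathcal F$.

1. If $\mathcal F$ has no conflict, then $P_{\rm unc}=P_{\rm adv}$ in every BSG with this condition. An optimal policy needs at most $|L|$ memory states, and the threshold problem for BMDP is in NP ∩ coNP.
2. If $\mathcal F$ has a conflict, the following hold for BMDP with this condition.
   - (a) Some BMDP has $P_{\rm adv}(\iota)=0$ and $P_{\rm unc}(\iota)=1$.
   - (b) The threshold problem is coNP-complete. Even distinguishing value 1 from value 0 is coNP-hard, and under the exponential time hypothesis (ETH) it cannot be done in time $2^{o(m)}\cdot\mathrm{poly}$.
   - (c) For each $n\ge2$ there is a BMDP with $10n+1$ states, $z=4n$ and $P_{\rm unc}(\iota)=1$ in which every policy with fewer than $2^{n-2}$ memory states, even a randomized one, has acceptance probability 0 in some instance.

*Proof.* (1) If $Y\notin\mathcal F$ has distinct maximal subsets $R,B$ in $\mathcal F$, then $R\cup B\notin\mathcal F$. As there is no conflict, all subsets of $R$ belong to $\mathcal F$. So (H) applies.

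Let $G$ be $\mathrm{SG}(\mathfrak G)$ without the unsafe actions $a$ and their states $(s,a)$. Extend $u$ by $u(s,a)=u(s)$. Then $G$ and $u$ satisfy the hypothesis of Lemma 4.

Suppose $G$ has a $u$-trap $X$. Apply (H) to the game on $X$ formed by the actions that stay in $X$, obtaining a memoryless randomized policy $\sigma$. For $(s,a)\in X$, let $M(a)$ be the mixture of vertices chosen by $\sigma$, which lies in $U_a$ by convexity. Complete $M$ arbitrarily to an instance. By following $\sigma$ on $X\cap S_2$, player 2 shows that $X\cap S$ is a $u$-trap of $M^{\rm safe}$. This contradicts Lemma 5.

Lemma 4 and (G1) now give $P_{\rm adv}\ge u$, so equality holds throughout (1). An optimal record policy of the game is therefore optimal for $P_{\rm unc}$. For BMDP, $P_{\rm adv}$ is the adversarial value of the product with $L$, an interval MDP with a parity condition. That threshold problem is in NP ∩ coNP [1, Cor. 9].

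(2a) Apply Lemma 7 to a single vertex with a loop.

(2b) Membership is part of Theorem 2. The colouring problem of Lemma 7 is known to be NP-complete [4]. We give a reduction from not-all-equal 3-SAT to control the size.

Create a vertex for each literal, and join complementary literals by arcs in both directions. For each clause, create a directed triangle on three new vertices, one per occurrence of a literal. Join each occurrence to its literal in both directions.

Every cycle is a clause triangle or uses an arc of a two-way connection. So a colouring has no monochromatic cycle exactly when all two-way connections join different colours and no triangle is monochromatic. Such a colouring exists exactly when the formula has a not-all-equal assignment. By Lemma 7, the value is 0 in that case and 1 otherwise.

The number $m$ is linear in the number of variables and clauses. Under ETH, 3-SAT has no algorithm subexponential in that number [14], and the standard reduction to not-all-equal 3-SAT is linear.

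(2c) Let $H_n$ have vertices $(i,j)\in\mathbb Z_n\times\{0,1\}$. Join $(i,0)$ and $(i,1)$ in both directions, and add all arcs from layer $i$ to layer $i+1$. In any 2-colouring, either some layer is monochromatic or the red vertices form a cycle. By Lemma 7, $P_{\rm unc}(\iota)=1$ in $\mathfrak M(H_n)$.

For $\kappa\in\{0,1\}^n$, colour each $(i,\kappa_i)$ red and the other vertices blue. Let $M_\kappa$ be the corresponding deterministic instance from the proof of Lemma 7. Each colour class induces a single $n$-cycle.

Suppose a policy with memory $Q$ has positive acceptance probability in every $M_\kappa$. The induced Markov chain on state–memory pairs then has an accepting bottom component. This component contains red steps or blue steps, but not both. It therefore follows one of the two cycles, say $\gamma_0,\dots,\gamma_{n-1}$ with $\gamma_i$ in layer $i$. Choose $q\in Q$ such that $(\gamma_0,q)$ lies in the component. Assign to $\kappa$ the triple consisting of the colour of the cycle, $\gamma_0$ and $q$.

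Suppose two instances receive the same triple and their cycles agree up to $\gamma_i$. The instances then agree on the actions at $\gamma_0,\dots,\gamma_i$. Starting from $(\gamma_0,q)$, the two chains thus have the same law up to and including the $(i+1)$-st red or blue step. In each chain, that step almost surely occurs and leads to the next vertex of its cycle. So the cycles also agree at $\gamma_{i+1}$.

By induction, the triple determines the cycle and its colour, and hence $\kappa$. Therefore $2^n\le4|Q|$. ∎

**Remark 2.** The threshold problem for ordinary stochastic Rabin games is in NP [5]. So, unless NP = coNP, no polynomial-time construction turns every BMDP with two Rabin pairs into a stochastic Rabin game whose value for the Rabin player is $P_{\rm unc}$.

### F. Bounded-parameter stochastic games

With a second player, the upper bound of Theorem 2 is tight as well. The reduction adds uncertain transitions to the clause game of Emerson and Jutla [8].

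**Theorem 4.** The threshold problem for BSG with a Rabin condition given in the input is $\Pi_2^p$-complete. Hardness holds even for distinguishing value 1 from value 0.

*Proof.* Only hardness remains. Consider $\forall x\,\exists y\,\varphi$ with $\varphi$ in conjunctive normal form. For every literal $k$, create a *claim* state $[k]$ and a *confirmation* state $\langle k\rangle$.

At the initial state, player 2 picks a clause. Player 1 then moves to $[k]$ for a literal $k$ of that clause. For an existential literal, $[k]$ leads to $\langle k\rangle$. For a universal variable $x_i$, both $[x_i]$ and $[\neg x_i]$ lead to a common state. Its only action leads to $\langle x_i\rangle$ or $\langle\neg x_i\rangle$, both with interval $[0,1]$. All confirmations return to the initial state. The Rabin pairs are $(\{[\neg k]\},\{\langle k\rangle\})$, one for each literal $k$.

Suppose the formula is true, and fix an instance. For each $x_i$, declare true one literal whose confirmation has positive probability. Extend this to a satisfying assignment, and let player 1 claim only true literals. Some $k$ is claimed infinitely often. Almost surely it is confirmed infinitely often, while $\neg k$ is never claimed. So every instance has value 1, and $P_{\rm unc}=1$ by Theorem 1.

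Suppose instead that some assignment to $x$ has no satisfying extension. Take the deterministic instance that confirms this assignment. Any positional policy must claim a false universal literal in some clause, or complementary existential literals in two clauses. Player 2 repeats that clause, or alternates between the two. In either case, whenever $\langle k\rangle$ recurs, so does $[\neg k]$, and the path is rejected. By (G2), this instance has value 0. ∎

## V. Case Study

We place Example 1 behind an initial decision. A robot in state $s_0$ can *dock* or *patrol*. Docking reaches an absorbing goal with probability in $[0.4,0.7]$. Patrolling reaches the state $x$ of Example 1 with probability in $[0.6,0.9]$. In both cases, the remaining probability goes to an uncoloured absorbing failure state. The goal and $r$ are red, and $b$ is blue.

| Condition | $P_{\rm adv}(s_0)$ | $P_{\rm unc}(s_0)$ |
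|---|---|---|
| $\mathcal F_1=\{\{\text{red}\},\{\text{blue}\}\}$ | 0.4 | 0.6 |
| $\mathcal F_2=\{\{\text{red}\}\}$ | 0.4 | 0.4 |

For $\mathcal F_1$, the game assigns value 0 to $x$ and recommends docking. But $u(x)=1$, so $u(s_0)=0.6$, and docking is the only unsafe action. The optimal controller patrols and remembers whether it has seen $r$. The two interpretations thus lead to different first decisions.

The condition $\mathcal F_2$ has no conflict. The instance that never produces $r$ gives $u(x)=0$, and docking is optimal under both interpretations.

## VI. Conclusion

Under fixed uncertainty that is independent across actions, a controller with a Muller objective can guarantee as much in the worst case as one that is told the model. For BMDP with Rabin acceptance, this gives a singly exponential algorithm for the lower bound of [20]. Its exponent is optimal up to a constant factor under ETH, and the exponent of the memory bound is optimal up to a constant factor unconditionally. The game reduction is exact precisely for the conditions without a conflict. We do not determine the value when several actions share an unknown parameter.

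## Appendix – Shared parameters

Theorem 1 can fail when two actions share a parameter $\theta\in[0,1]$. Take states $s,t$ and absorbing states *win* and *lose*. At $s$, action $a$ leads to *lose* with probability $\theta$ and otherwise stays at $s$. Action $b$ leads to *win* with probability $\theta$ and otherwise to $t$, which returns to $s$. A path is accepted if it visits $t$ and *lose* finitely often. Every instance has value 1 at $s$: play $a$ if $\theta=0$, and $b$ otherwise.

Let a policy have acceptance probability $q$ for $\theta=0$, and let $\delta>0$. Choose $n$ such that, for $\theta=0$, action $b$ is never played after step $n$ with probability at least $q-\delta$. Couple this run with the run for $\theta>0$, so that they coincide until the first outcome of probability $\theta$. With probability at least $q-\delta-n\theta$, that outcome occurs after step $n$ and on action $a$, so the run loses. Letting first $\theta$ and then $\delta$ tend to 0 shows that the policy guarantees at most $\min(q,1-q)\le\frac12$.

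Shared parameters also arise when a BMDP is multiplied with a specification automaton and all copies of an action must receive the same distribution. Like [20], we instantiate the actions of such a product independently. Our value is exact for the product. For the original labelled BMDP, it is a sound lower bound that is at least the game value, by (1).
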